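# On the Limitations of Modality-Specific Latent Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal VAEs that sub-sample modalities lose generative quality, and a common remedy is to give each modality a private latent variable. Daunhawer et al. (2022) conjectured that such context from the target modalities circumvents the limitation. We determine how far it does, for pixelwise decoders on oversampled data and networks of unlimited capacity. For the ELBO, the conjecture fails. We give a formula for the remaining gap, which vanishes exactly when the modalities are independent given their Gács–Körner common part. For the MMVAE on symmetric data, the formula is an information bottleneck, and below a sharp correlation threshold every optimal model discards its shared latent. Importance sampling changes the answer. With two modalities and $K$ samples, the optimal gap per independent feature is $\Theta((3/4)^K)$ on every source for which the ELBO leaves a gap. The worst case over $N$-bit data is $\Theta(N/K)$, up to additive logarithmic terms. Without private latents, exponentially many samples are necessary.

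## 1 Introduction

Mixture-based multimodal VAEs, such as the MMVAE (Shi et al., 2019) and the MoPoE-VAE (Sutter et al., 2021), encode a subset $A$ of the modalities, drawn with probability $\omega_A$, and reconstruct all of them. Daunhawer et al. (2022) traced the poor samples of these models to this step. Their lower bound on the gap between the log-evidence and the ELBO is

$$\Delta(X,\mathcal S)=\sum_{A\in\mathcal S}\omega_A\,H(X\mid X_A).$$

Their analysis excludes models with modality-specific, or *private*, latent variables. They observed that such models lack a theory, and they conjectured that context from the target modalities is a way around the bound. Private latents are now widely used. They also have a failure mode of their own, the *shortcut*, in which the private latents absorb everything and the shared latent goes unused.

Does private context remove the cost of sub-sampling? We prove that in general it does not. It replaces $\Delta$ by a residual discrepancy $\Gamma$, for which we give a lower bound and a matching construction. This discrepancy vanishes on data designed like PolyMNIST, where every modality displays the same label. It is positive when the modalities are noisy views of that label, and it can equal $\Delta$. The same analysis gives sharp conditions under which the shortcut is the global optimum.

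The conjecture can be rescued with importance sampling. For two modalities, neither private latents nor subexponentially many importance samples remove the leading-order gap on their own. Together they do, and we determine the rate.

## 2 Related work

Models with shared and private latents go back at least to Wang et al. (2016). Sutter et al. (2020) combined them with a mixture encoder, which gives the family studied here. Palumbo et al. (2023) and Vo et al. (2026a) modify the objective to avoid shortcuts. The bound $\Delta$ remains the usual account of sub-sampling (Hirt et al., 2024; Senellart and Allassonnière, 2025), and Wolff et al. (2022) prove a related loss of variation without private latents. Other work gives conditions under which different objectives recover shared information (Kleinman et al., 2022; Vo et al., 2026b; Yeo et al., 2026). We know of no earlier result that determines the optimal gap with private latents or its dependence on the number of importance samples. Table 1 summarizes our answers.

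Our tools come from network information theory. The formula for $\Gamma$ combines the network of Gray and Wyner (1974), coding with a helper (Wyner, 1975; Ahlswede and Körner, 1975), and coding for several possible side informations (Sgarro, 1977). The constructions use random binning for Slepian–Wolf coding. This technique, single-letterization and functional representation are treated by El Gamal and Kim (2011). Common parts are due to Gács and Körner (1973), and the hypercontractivity we use is due to Ahlswede and Gács (1976). The onset of learning in the information bottleneck (Tishby et al., 1999) is known to be governed by a contraction coefficient (Anantharam et al., 2013; Wu et al., 2019).

| Latents | ELBO | $K$ importance samples |
|---|---|---|
| Shared only | $\ge n\Delta$ | $\ge n\Delta-O(\log 2K)$ |
| Shared and private | $n\Gamma+o(n)$ | $\Theta((3/4)^K)\,n+o(n)$ |

*Table 1: Optimal gap of the bimodal MMVAE on $n$ independent copies of an oversampled source with $\Gamma>0$.*

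## 3 Multimodal VAEs with private latents

Let $X=(X_1,\dots,X_M)$ with $M\ge2$. Each modality is a vector of coordinates, such as pixels, with finite alphabets of size at least two. Logarithms are to base 2. The *raw size* $N$ is the sum of the log alphabet sizes of all coordinates. We write $X^n$ for the data whose $j$-th modality concatenates the $j$-th modalities of $n$ independent copies of $X$. Further notation is in Appendix A.

### 3.1 The family of models

Let $\mathcal S$ be a family of non-empty subsets of modalities, with positive weights $\omega_A$ that sum to one. The MMVAE uses the singletons and the MoPoE-VAE uses all non-empty subsets, both with uniform weights.

**Definition 1.** A *model* consists of shared encoders $p(z\mid x_A)$, private encoders $p(w_j\mid x_j)$, a prior $q(z)\prod_jq(w_j)$, and decoders $q(x_j\mid z,w_j)$ that factorize over coordinates. Latent spaces and densities are otherwise arbitrary. The *cost* of a latent sample is

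$$c_A=\underbrace{\log\frac{p(z\mid x_A)}{q(z)}}_{\ell_0}+\sum_j\underbrace{\log\frac{p(w_j\mid x_j)}{q(w_j)}}_{\ell_j}+\sum_j\underbrace{\log\frac1{q(x_j\mid z,w_j)}}_{d_j}.$$

Given $x$ and $A$, draw $K$ independent samples from $p(z\mid x_A)\prod_jp(w_j\mid x_j)$. The objective and its *gap* are

$$\mathcal L_K=\sum_A\omega_A\,\mathbb E\log\frac1K\sum_{k=1}^K2^{-c_A^{(k)}},\qquad G_K=\mathbb E\log p(X)-\mathcal L_K.$$

The infimum of $G_K$ over all models is $G_K^*(X)$.

Thus $\mathcal L_1$ is the mixture-based ELBO with private latents, and $\mathcal L_K$ is its importance-weighted version (Burda et al., 2016).

### 3.2 Oversampled data

Some restriction on the decoder is necessary. This also applies to the bound $\Delta$, which Daunhawer et al. state without one: an unrestricted decoder can output $p(x)$, ignore the latents, and have gap zero. We use the fact that a pixelwise decoder pays repeatedly for information that appears in many pixels.

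**Definition 2.** The data are *$r$-oversampled* if the coordinates of each modality can be split into $r$ groups, each of which determines that modality.

An image enlarged by repeating each pixel in a $2\times2$ block has $r=4$. Any source becomes $r$-oversampled when each coordinate is written $r$ times, which changes no entropy or mutual information between modalities. **We assume $r\ge2$ throughout, except in Proposition 1.** Under this assumption, models without private latents do satisfy $G_1\ge\Delta$ (Appendix B.1).

## 4 Private latents leave a gap in the ELBO

### 4.1 Where the gap comes from

A private encoder does not know which subset was drawn. When $X_j$ is omitted, $W_j$ must carry whatever the shared latent cannot tell about $X_j$. The same $W_j$ is paid for when $X_j$ is included.

With two modalities, zero gap therefore forces $W_1$ to cost $H(X_1\mid X_2)$ bits. This leaves $I(X_1;X_2)$ bits for a shared code computed from $X_1$, and every one of those bits must be informative about $X_2$. Mutual information can rarely be extracted in this way.

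### 4.2 The residual discrepancy

Define

$$\Gamma(X,\mathcal S)=\min_{(U_A)}\Big\{\sum_A\omega_AI(U_A;X_A)+\sum_j\max_{A\in\mathcal S}H(X_j\mid U_A)\Big\}-H(X),\tag{1}$$

where each $U_A$ is the output of a channel with input $X_A$. Let $\omega_{\min}$ be the smallest weight, and let $\tau$ be the largest number in $(0,1]$ with $\tau(1-\omega_{\min})\le(r-1)\omega_{\min}$. Then $\tau=1$ whenever $r\ge1/\omega_{\min}$, which for the MMVAE means $r\ge M$.

**Theorem 1.** *Every model satisfies*

$$\mathbb E\log p(X)\ \ge\ \mathcal L_1+\tau\,\Gamma(X,\mathcal S).$$

*Moreover, for every fixed source $X$,*

$$\tau n\,\Gamma(X,\mathcal S)\ \le\ G_1^*(X^n)\ \le\ n\,\Gamma(X,\mathcal S)+O(\sqrt{n\log n}).$$

*In particular, $G_1^*(X^n)/n\to\Gamma(X,\mathcal S)$ whenever $r\ge1/\omega_{\min}$.*

The proof is in Appendix B.3.

### 4.3 Consequences of Theorem 1

We first determine when the remedy works. The *common part* $Y_{\mathcal S}$ is the most informative variable that is a function of $X_A$ for every $A\in\mathcal S$.

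**Corollary 1.**

*(a) $\Gamma(X,\mathcal S)=0$ if and only if the modalities are independent given $Y_{\mathcal S}$. Otherwise $G_1^*(X^n)=\Theta(n)$.*

*(b) Suppose that the modalities are independent given a label $Y$ that each of them determines. Then some model has gap zero. If also $\tau=1$ and each modality is omitted by some subset, every model satisfies*

$$\sum_A\omega_AH(Y\mid Z_A)\le\frac{G_1}{M-1},\qquad\sum_A\omega_AI(Z_A;X\mid Y)\le\frac{M\,G_1}{M-1},$$

*where $Z_A\sim p(z\mid X_A)$.*

On the data of part (b), a nearly optimal shared latent therefore contains the label and almost nothing else.

Next we determine when the shared latent is abandoned. Independent unimodal VAEs, with constant $Z$ and $W_j=X_j$, have a gap equal to the total correlation $\mathrm{TC}(X)$. For the MMVAE, write $Z_i=Z_{\{i\}}$ and define

$$\bar I=\frac1M\sum_iI(Z_i;X_i),\qquad\eta=\max_{i\ne j}\ \sup_{U-X_i-X_j}\frac{I(U;X_j)}{I(U;X_i)}.$$

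**Corollary 2.** *Consider the MMVAE with $r\ge M$.*

*(a) For every $n\ge1$, every model of $X^n$ satisfies*

$$G_1\ge n\,\mathrm{TC}(X)+(1-M\eta)\bar I.$$

*If $\eta<1/M$, independent unimodal VAEs are optimal and every optimal model has $\bar I=0$.*

*(b) If all ordered pairs of modalities have the same law, then*

$$\Gamma=\mathrm{TC}(X)-\max_{U-X_1-X_2}\{M\,I(U;X_2)-I(U;X_1)\}.$$

*For such data the threshold is sharp: if $\eta>1/M$, the optimum beats independent VAEs by $\Theta(n)$.*

The shared encoder thus solves an information bottleneck whose multiplier is the number of modalities. When $\bar I=0$, a cross-generated sample is independent of its input, so coherence is at chance level.

A few mismatched examples can cause the same collapse, however strongly the other examples are correlated.

**Corollary 3.** *Consider the MMVAE on data with law $(1-\varepsilon)p_0(x)+\varepsilon\prod_jp_0(x_j)$. If $\varepsilon>1/r$, every model satisfies*

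$$G_1\ge\mathrm{TC}(X)+\min\{1,(M-1)(r\varepsilon-1)\}\,\bar I.$$

*For every $\varepsilon<1/r$, there are $r$-oversampled data of this form with $G_1^*<\mathrm{TC}(X)$.*

The corollaries are proved in Appendices B.4 and B.5.

## 5 Importance sampling closes the gap at a universal rate

This section concerns the MMVAE with two modalities.

With several samples, a private encoder can guess the subset. It sends either almost nothing or a hash of its modality, and the importance weights favor a sample in which both encoders guessed correctly. Fair guesses are both correct with probability $1/4$. The next theorem shows that no model improves on the resulting rate, on any source with a residual discrepancy.

**Theorem 2.** *Suppose that $\Gamma(X,\mathcal S)>0$. There are constants $c,C>0$, depending only on the source, such that for all $n\ge2$ and $K\ge1$,*

$$c\,n\Big(\frac34\Big)^K-7\log(5K+1)\ \le\ G_K^*(X^n)\ \le\ C\,n\Big(\frac34\Big)^K+C\sqrt{n\log n}+\log K.$$

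*Every model of $X^n$ without private latents has $G_K\ge n\Delta(X,\mathcal S)-4\log(2K+1)$.*

No fixed number of samples makes the gap sublinear, but $O(\log n)$ samples do. Without private latents, even a gap of $n\Delta/2$ requires $2^{\Omega(n)}$ samples.

On general data the encoder must also guess how long its hash should be, which slows the decay.

**Theorem 3.** *There is an absolute constant $C$ such that all bimodal data of raw size $N$ satisfy*

$$G_K^*(X)\le C\big(N/K+\log(NK)\big).$$

*For every $N$ divisible by 4, there are 2-oversampled data of raw size $N$ such that, for all $K$,*

$$G_K^*(X)\ge\frac N{16K}-\frac12-4\log(2K+1).$$

The proofs are in Appendices B.6–B.8.

## 6 Examples

In both examples we use the bimodal MMVAE and write every symbol twice, so that $r=M=2$.

### 6.1 Strong correlation without coherence

Let each modality list $n$ independent fair binary attributes. Corresponding attributes agree with probability $(1+\rho)/2$, independently across positions. For $0<\rho<1$ the common part is constant, so the gap is linear in $n$.

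Here $\eta=\rho^2$ (Ahlswede and Gács, 1976; Anantharam et al., 2013), and the collapse threshold is $\rho=1/\sqrt2$. Attributes that agree 85% of the time share about $0.39n$ bits. Nevertheless, for every $n$, every ELBO-optimal model has a shared latent that is independent of the data.

### 6.2 The full discrepancy can survive

We use the incidence example of Muchnik (1998). Let $X_1$ be a uniform line $t\mapsto at+b$ over a field of size $Q$, and let $X_2=(T,aT+b)$ be a uniform point on it. Treat each as one symbol. Then $\Delta=\mathrm{TC}(X)=\log Q$.

If $U-X_1-X_2$, then $I(U;X_2)=Q^{-1}\sum_tI(U;at+b)$. The values of the line at two distinct arguments are independent, so any two terms of this sum add up to at most $I(U;X_1)$. Points and lines play symmetric roles, hence $\eta\le1/2$. Corollary 2 gives

$$G_1^*(X)=\Delta(X,\mathcal S).$$

Without private latents, the code $Z_i=(i,X_i)$ with the true coordinatewise conditionals has gap $\Delta+1$. Private latents therefore save at most one bit of an arbitrarily large gap.

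## 7 Discussion

**Scope.** Some implementations use the mixture density $\sum_B\omega_Bp(z\mid x_B)$ in $\ell_0$. This density is at least $\omega_Ap(z\mid x_A)$, so our lower bounds lose at most $H(\omega)\le\log|\mathcal S|$.

The lower bounds for $K=1$ use oversampling only through the inequality $\mathbb Ed_j\ge rH(X_j\mid Z_A,W_j)$. They therefore hold for arbitrary finite data and arbitrary per-modality decoders if the reconstruction term has weight $r$. Up to scale, this is the $\beta$-weighted objective with $\beta=1/r$.

**Pixel noise.** The bottleneck bound does not need exact oversampling.

**Proposition 1.** *Let $V=(V_1,\dots,V_M)$ be finite-valued contents. Suppose that all coordinates are independent given $V$, and that the law of $X_j$ given $V$ depends only on $V_j$. Split each modality into $r\ge M$ groups $X_{j,g}$, and put $\delta=\sum_{j,g}H(V_j\mid X_{j,g})$. Then every MMVAE model satisfies, with indices modulo $M$,*

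$$G_1\ge\mathrm{TC}(V)-\delta-\frac1M\sum_i\{M\,I(Z_i;V_{i+1})-I(Z_i;V_i)\}.$$

The proof is in Appendix B.9.

**Limitations.** Our upper bounds use unconstrained encoders and random hashes. They show that the lower bounds are tight, but do not show that Gaussian or product-of-experts encoders attain them. The lower bounds do not cover dependent priors or private encoders that see $z$ or $A$. In particular, the objectives of Palumbo et al. (2023) and Vo et al. (2026a) lie outside Definition 1. Theorems 2 and 3 are limited to two modalities. Finally, the gap concerns the training objective, and we make no claim about perceptual metrics.

## 8 Conclusion

Private latents remove the leading-order cost of sub-sampling from the ELBO exactly when a common part explains all dependence between modalities. Benchmarks built around one shared label satisfy this condition by design, so they cannot reveal the residual gap or the collapse that we describe. Benchmarks with noisy attributes or mismatched pairs can. For two modalities, importance sampling lets private latents overcome the limitation, at rate $(3/4)^K$ on product data and $1/K$ in the worst case.

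## A Definitions

We write $U-V-W$ for a Markov chain. The information densities are $\imath(x)=-\log p(x)$ and $\imath(x\mid u)=-\log p(x\mid u)$. The conditional total correlation is

$$\mathrm{TC}(X\mid U)=\sum_jH(X_j\mid U)-H(X\mid U),$$

and $\mathrm{TC}(X)$ is its value for constant $U$.

Join two points $x,x'$ of the support of $X$ if $x_A=x'_A$ for some $A\in\mathcal S$. The common part $Y_{\mathcal S}$ is the connected component that contains $X$.

Let $F(U)$ be the expression minimized in (1), including the term $-H(X)$. Since $I(U_A;X_A)=I(U_A;X)$, it has the two forms

$$F(U)=\sum_A\omega_A\Big\{\mathrm{TC}(X\mid U_A)+\sum_j\big[\max_BH(X_j\mid U_B)-H(X_j\mid U_A)\big]\Big\},\tag{2}$$

$$F(U)=\mathrm{TC}(X)+\sum_A\omega_AI(U_A;X)-\sum_j\min_AI(U_A;X_j).\tag{3}$$

## B Proofs

### B.1 Two preliminary lemmas

**Lemma 1.** *If $q$ factorizes over the coordinates of modality $j$, then $\sum_xq(x)^{1/r}\le1$, where $x$ ranges over the support of $X_j$.*

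*Proof.* Write $q(x)=\prod_gq_g(x_g)$ over the $r$ groups. By the AM–GM inequality, $q(x)^{1/r}\le\frac1r\sum_gq_g(x_g)$. Each map $x\mapsto x_g$ is injective on the support, so each $q_g(x_g)$ sums to at most one. ∎

Gibbs' inequality now gives $\mathbb Ed_j\ge rH(X_j\mid Z_A,W_j)$. Each expected KL term is at least the corresponding mutual information. Hence

$$G_1+H(X)\ge\sum_A\omega_AI(Z_A;X)+\sum_j\Big[I(W_j;X_j)+r\sum_A\omega_AH(X_j\mid Z_A,W_j)\Big].\tag{4}$$

Without private latents, this yields $G_1\ge(r-1)\sum_A\omega_AH(X\mid Z_A)\ge\Delta$.

**Lemma 2.** *The minimum in (1) is attained by finite-valued variables. Moreover, $\Gamma(X^n,\mathcal S)=n\Gamma(X,\mathcal S)$ and $\eta(X^n)\le\eta(X)$.*

*Proof.* For a channel from $X_A$ to $U$, consider the vector formed by the law of $X_A$, the entropy $H(X_A\mid U)$, and all $H(X_j\mid U)$. It is the mean of a continuous function of the posterior $p(x_A\mid U)$, which lies in a compact simplex. The set of all such means is compact, and it stays compact when the law of $X_A$ is fixed. By Carathéodory's theorem, each mean is realized by finitely many posteriors. This proves the first claim.

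Now let $Z$ be computed from $X_A^n$, and let $X^{(t)}$ be the $t$-th copy. Take an independent uniform $T\in\{1,\dots,n\}$ and put $U=(Z,X^{(1)},\dots,X^{(T-1)},T)$. Independence of the copies gives $U-X_A^{(T)}-X^{(T)}$. By the chain rule, and because conditioning reduces entropy,

$$I(Z;X^n)=nI(U;X^{(T)}),\qquad H(X_j^n\mid Z)\ge nH(X_j^{(T)}\mid U)\quad\text{for all }j.$$

These relations give $\Gamma(X^n,\mathcal S)\ge n\Gamma(X,\mathcal S)$ and the bound on $\eta$. Product channels give the reverse inequality for $\Gamma$. ∎

### B.2 Private latents as random hashes

**Lemma 3.** *Let each $U_A$ be a finite-valued output of a channel from $X_A$. Let $L_1,\dots,L_M$ be bounded random non-negative integers, independent of each other and of everything else. Put $\sigma=\lceil2\log N\rceil$. There is a model in which $Z_A=(A,U_A)$, the latent $W_j$ contains $L_j$, and*

$$\mathbb E[c_A\mid X,U_A,L]\le\log\frac{p(U_A\mid X_A)}{\omega_A\,p(U_A)}+\sum_jL_j+N\,\mathbf 1\{\exists j:\imath(X_j\mid U_A)>L_j\}+M(\sigma+3).$$

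*Proof.* Give $(A,u)$ the prior mass $\omega_A\Pr(U_A=u)$. Let $h_j$ be a uniformly random map from the support of $X_j$ to $\{0,1\}^{L_j+\sigma}$, and set $W_j=(L_j,h_j,h_j(X_j))$. The prior draws $(L_j,h_j)$ in the same way and draws the last entry uniformly. Then $\ell_j=L_j+\sigma$.

Decoder $j$ lists the values $x$ with $\Pr(X_j=x\mid U_A=u)\ge2^{-L_j}$. There are at most $2^{L_j}$ of them. If exactly one has the received hash, each coordinate independently copies that value with probability $1-1/N$ and is uniform otherwise. In all other cases, every coordinate is uniform.

There are at most $N$ coordinates, so always $d_j\le N(1+\log N)\le N^2$. A listed value other than $X_j$ has the received hash with probability at most $2^{-\sigma}\le N^{-2}$. Collisions therefore contribute at most 1 to the conditional expectation of $d_j$.

Suppose there is no collision. If $X_j$ is listed, then $d_j\le-N\log(1-1/N)\le2$. Otherwise $d_j$ is the raw size of modality $j$. Summing over $j$ proves the bound. ∎

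### B.3 Proof of Theorem 1

Since $W_j-X_j-Z_A$,

$$I(W_j;X_j)\ge I(W_j;X_j\mid Z_A)=H(X_j\mid Z_A)-H(X_j\mid Z_A,W_j).\tag{5}$$

Fix $j$, and let $A_j$ maximize $H(X_j\mid Z_A)$. The weights $\mu_A=(1-\tau)\omega_A+\tau\mathbf 1\{A=A_j\}$ sum to one. By the choice of $\tau$, they satisfy $\mu_A\le r\omega_A$. Averaging (5) with these weights shows that the $j$-th bracket in (4) is at least $\sum_A\mu_AH(X_j\mid Z_A)$. Therefore

$$G_1\ge(1-\tau)\sum_A\omega_A\mathrm{TC}(X\mid Z_A)+\tau F(Z)\ge\tau\,\Gamma(X,\mathcal S).\tag{6}$$

The data $X^n$ are again $r$-oversampled, so Lemma 2 gives the lower bound for $X^n$.

For the upper bound, apply Lemma 3 to $X^n$, using $n$ independent copies of the optimal channels and

$$L_j=\Big\lceil n\max_AH(X_j\mid U_A)+C\sqrt{n\log n}\Big\rceil.$$

Each $\imath(X_j^n\mid U_A^n)$ is a sum of bounded independent variables. For large $C$, Hoeffding's inequality bounds the probability of the event in Lemma 3 by $1/n$. The raw size is $nN$, so the expected cost, averaged over $A$, is at most $n(H(X)+\Gamma)+O(\sqrt{n\log n})$. ∎

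### B.4 Proof of Corollary 1

(a) Write $Y=Y_{\mathcal S}$. If the modalities are independent given $Y$, take $U_A=Y$ in (2).

Conversely, let $\Gamma=0$ and take finite-valued minimizers. By (2), the modalities are independent given each $U_A$, and $H(X_j\mid U_A)$ does not depend on $A$. Fix one of these variables and call it $U$. For every $A$,

$$H(X\mid X_A,U)=\sum_{j\notin A}H(X_j\mid U)=\sum_{j\notin A}H(X_j\mid U_A)=H(X\mid X_A,U_A)=H(X\mid X_A).$$

Thus $U-X_A-X$ for every $A$. It follows that $p(u\mid x)$ is constant on components, so $U-Y-X$.

Let $J=\bigcap_{A\in\mathcal S}A$. Then $X_J$ is a function of $Y$. Given $(U,X_J)$, the law of $X$ is a product over modalities. Its support is connected, because changing one modality outside $J$ preserves some $x_A$. So $Y$ is a function of $(U,X_J)$. Hence $p(x\mid y)=p(x\mid y,u)=p(x\mid x_J,u)$, which is a product. The last assertion follows from Theorem 1.

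(b) We use a functional representation. Let $Z=Y$, with its own law as the prior. Under its prior, $W_j$ is a table with one independent draw from $p(x_j\mid y)$ for each $y$. The encoder puts $X_j$ in slot $Y$ and samples the other slots from the prior. The decoder reads slot $Z$. The cost is $\imath(Y)+\sum_j\imath(X_j\mid Y)=\imath(X)$, so the gap is zero.

For an arbitrary model, let $h$ and $v$ be the two left-hand sides in the statement. We have

$$\mathrm{TC}(X\mid Z_A)=(M-1)H(Y\mid Z_A)+\mathrm{TC}(X\mid Z_A,Y),$$

so (2) and (6) give $G_1\ge(M-1)h$.

For $A\not\ni j$, we have $I(Z_A;X_j)\le I(X_A;X_j)=H(Y)$. Then (3) and (6) give

$$G_1\ge(M-1)H(Y)+(H(Y)-h+v)-MH(Y)=v-h.$$

Combining the two inequalities proves the claim. ∎

### B.5 Proofs of Corollaries 2 and 3

*Corollary 2.* Here $\tau=1$, so $G_1\ge F(Z)$. In (3), bound the minimum for modality $i+1$ by the term with $A=\{i\}$, taking indices modulo $M$. This gives

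$$F(U)\ge\mathrm{TC}(X)-\frac1M\sum_i\{M\,I(U_i;X_{i+1})-I(U_i;X_i)\}.\tag{7}$$

Applying (7) to $X^n$ and using Lemma 2 proves (a).

Under the hypothesis of (b), equality holds in (7) when all $U_i$ use the same channel. Indeed, all cross informations are then equal, and by data processing they are at most $I(U_i;X_i)$. This proves the formula. The maximum is positive exactly when $M\eta>1$, and Theorem 1 gives the last assertion. ∎

*Corollary 3.* Put $a_j=I(Z_j;X_j)$ and $u_j=H(X_j\mid W_j)$. Since $Z_j-X_j-W_j$, we have $H(X_j\mid Z_j,W_j)\ge(u_j-a_j)^+$.

Given that the example comes from the product component, $(X_j,W_j)$ has its usual law and is independent of $Z_i$ for $i\ne j$. Hence $H(X_j\mid Z_i,W_j)\ge\varepsilon u_j$. Substituting in (4),

$$G_1-\mathrm{TC}(X)\ge\frac1M\sum_j\big[a_j-u_j+r(u_j-a_j)^++(M-1)(r\varepsilon-1)u_j\big].$$

Since $r\ge2$, we have $a_j-u_j+r(u_j-a_j)^+\ge|a_j-u_j|$. The bound follows from $|a_j-u_j|+u_j\ge a_j$.

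For sharpness, let each modality be one symbol from an alphabet of size $Q$, written $r$ times. Under $p_0$, all symbols are equal and uniform. Take $Z_i=(i,X_i)$ with a uniform prior and no private latents. Decoder $i$ copies the symbol. In the other decoders, each coordinate copies it with probability $1/2$ and is otherwise uniform. The expected cost is at most

$$\log M+\log Q+(M-1)r(1+\varepsilon\log Q).$$

For $r\varepsilon<1$ and large $Q$, this is less than $M\log Q=H(X)+\mathrm{TC}(X)$. ∎

### B.6 A bound for individual samples

Importance weights can select atypical samples, so inequalities between expectations no longer suffice.

Let $M=2$ and $A=\{1\}$; the other subset is symmetric. Call $e=c_A-\imath(X)$ the *excess* of a sample. The gap for this subset is

$$\mathbb E\Big[-\log\frac1K\sum_k2^{-e^{(k)}}\Big]\ge\mathbb E\min_ke^{(k)}.\tag{8}$$

Samples with $e=+\infty$ satisfy all the lower bounds on $e$ below, so in algebraic steps we may assume that every term is finite.

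Call a variable $\xi$ *admissible* if $\mathbb E2^{-\xi}\le1$. If $\zeta$ is the largest negative part among $m$ admissible variables, then $2^\zeta\le1+\sum2^{-\xi}$. By Jensen's inequality,

$$\mathbb E\zeta\le\log(m+1).\tag{9}$$

Put $m_j=\ell_j+d_j/2$ and $\lambda_j=\ell_j-\imath(X_j\mid X_{3-j})$.

**Lemma 4.** *The variables $\xi_1=\ell_0+m_1-\imath(X_1)$ and $\xi_2=m_2-\imath(X_2\mid X_1)$ are admissible. If $\zeta$ bounds their negative parts, then*

$$e+4\zeta\ \ge\ |\xi_1|+|\xi_2|+d_2/2\ \ge\ |\lambda_2|.$$

*Proof.* Let $g_j(x_j\mid z)=\int q(w_j)\,q(x_j\mid z,w_j)^{1/2}\,dw_j$. By Lemma 1 and $r\ge2$, this sums to at most one over the support of $X_j$. Also, $\mathbb E[2^{-m_j}\mid X,Z]\le g_j(X_j\mid Z)$. Therefore

$$\mathbb E2^{-\xi_1}\le\sum_{x_1}\int q(z)g_1(x_1\mid z)\,dz\le1,\qquad\mathbb E2^{-\xi_2}\le\mathbb E\,\frac{g_2(X_2\mid Z)}{p(X_2\mid X_1,Z)}\le1,$$

where the second bound uses $Z-X_1-X_2$. The remaining claims follow from $d_j\ge0$ and the identities

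$$e=\xi_1+\xi_2+(d_1+d_2)/2,\qquad\lambda_2=\xi_2-d_2/2.\qquad∎$$

Combining Lemma 4 with (8) and (9), for both subsets, gives

$$G_K\ge\frac12\sum_{j=1}^2\mathbb E\min_k\big|\ell_j^{(k)}-\imath(X_j\mid X_{3-j})\big|-4\log(2K+1).\tag{10}$$

### B.7 Proof of Theorem 2

The claim about models without private latents is (10) with $\ell_j=0$. For the main lower bound we need a form of the hypercontractivity of Ahlswede and Gács (1976), whose proof we include.

**Lemma 5.** *Let $Y$ be the common part of $(X_1,X_2)$. There is $\theta\in(1/2,2/3]$ such that, for all $n$ and all $f,g\ge0$,*

$$\mathbb E[f(X_1^n)^\theta g(X_2^n)^\theta\mid Y^n]\le\mathbb E[f(X_1^n)\mid Y^n]^\theta\;\mathbb E[g(X_2^n)\mid Y^n]^\theta.$$

*Proof.* Let $P$ be the law of $X$ on one component. We may assume that it is not a point mass. For probability measures $\nu\ll P$ with $\nu\ne P$, consider the continuous function

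$$R(\nu)=\frac{D(\nu_1\|P_1)+D(\nu_2\|P_2)}{D(\nu\|P)}\le2,$$

where subscripts denote marginals. Equality would make $d\nu/dP$ a function of $x_1$ and also a function of $x_2$. By connectedness it would then be constant, so $R(\nu)<2$.

Near $P$, write $\nu=(1+th)P$ with $\mathbb Eh=0$ and $\mathbb Eh^2=1$. Uniformly in $h$,

$$R(\nu)=\|\mathbb E[h\mid X_1]\|_2^2+\|\mathbb E[h\mid X_2]\|_2^2+O(t).$$

The leading term is less than 2 for the same reason, and the set of such $h$ is compact. Hence $\sup R<2$.

Choose $\theta\in(1/2,2/3]$ with $\theta\sup R\le1$ on every component. For positive $f$ and $g$, the Gibbs variational formula gives

$$\log\mathbb E_P[f^\theta g^\theta]=\max_\nu\{\theta\,\mathbb E_\nu\log f+\theta\,\mathbb E_\nu\log g-D(\nu\|P)\}\le\theta\log\mathbb E_Pf+\theta\log\mathbb E_Pg.$$

The last step uses $D(\nu\|P)\ge\theta D(\nu_1\|P_1)+\theta D(\nu_2\|P_2)$ and the same formula for each marginal. Continuity extends the result to $f,g\ge0$. Given $Y^n$ the copies are independent, so integrating them out one at a time proves the claim for all $n$. ∎

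**Lower bound.** In this part, write $X,Y$ for $X^n,Y^n$. Put $\kappa=(2\theta-1)/(1-\theta)\in(0,1]$ and

$$\jmath=\log\frac{p(X_1,X_2\mid Y)}{p(X_1\mid Y)\,p(X_2\mid Y)},\qquad s=\log\frac{p(X_1,X_2)}{p(X_1)\,p(X_2)}=\imath(Y)+\jmath.$$

*Step 1: three more admissible variables.* For $A=\{1\}$, define

$$a=\log\frac{p(X_1\mid Z,Y)}{p(X_1\mid Y)},\qquad b=\log\frac{p(X_2\mid Z,Y)}{p(X_2\mid Y)},\qquad v=\log\frac{p(Y\mid Z)}{p(Y)}\le\imath(Y),$$

and

$$\xi_3=\ell_0-v-a,\qquad\xi_4=m_2-\imath(X_2\mid Z),\qquad\xi_5=(1-\theta)a-\theta b.$$

The variable $\xi_3$ equals $\log(p(Z)/q(Z))$, so it is admissible. Next, $\mathbb E2^{-\xi_4}\le\mathbb E[g_2(X_2\mid Z)/p(X_2\mid Z)]\le1$.

For $\xi_5$, fix $(z,y)$ and put

$$f(x_1)=\frac{p(x_1\mid z,y)}{p(x_1\mid y)},\qquad g(x_2)=\frac{p(x_2\mid z,y)}{p(x_2\mid y)}.$$

Both have mean one given $Y=y$. Since $Z-X_1-X_2$, we have $p(x\mid z,y)=p(x\mid y)f(x_1)$. Lemma 5 then gives

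$$\mathbb E[2^{-\xi_5}\mid z,y]=\mathbb E[f^\theta g^\theta\mid Y=y]\le1.$$

Let $\zeta$ be the largest negative part of $\xi_1,\dots,\xi_5$ over all $K$ samples.

*Step 2: the observed modality needs a short private code.* We have $v+b=s+\xi_4-\xi_2$, and hence $b\ge\jmath+\xi_4-\xi_2$. Also, $a-b=\kappa b+\xi_5/(1-\theta)$. Therefore

$$\ell_0=\xi_3+(v+b)+(a-b)\ge s+\kappa\jmath+\xi_3+(1+\kappa)(\xi_4-\xi_2)+\frac{\xi_5}{1-\theta}.$$

Substitute this into $\ell_1\le m_1=\xi_1+\imath(X_1)-\ell_0$, and note that $\imath(X_1)-s=\imath(X_1\mid X_2)$. Using $\kappa\le1$, $1/(1-\theta)\le3$ and Lemma 4, we obtain

$$\lambda_1+\kappa\jmath\le|\xi_1|+2|\xi_2|+6\zeta\le2(e+7\zeta).\tag{11}$$

*Step 3: the private encoders must guess.* Call $W_j$ *long* if $\lambda_j\ge-\kappa\jmath/3$, and *short* otherwise. Lemma 4 shows that $e+7\zeta\ge0$ always. If $W_1$ is long, (11) gives $e+7\zeta\ge\kappa\jmath/3$. If $W_2$ is short, Lemma 4 gives the same bound. Thus $e+7\zeta\ge\kappa\jmath^+/3$ unless $W_1$ is short and $W_2$ is long. For $A=\{2\}$, the roles are reversed.

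Whether $W_j$ is long depends only on $(X,W_j)$. Given $X$, these two events are independent, and their probabilities $\pi_1,\pi_2$ do not depend on $A$. The favorable patterns for the two subsets have probabilities $(1-\pi_1)\pi_2$ and $\pi_1(1-\pi_2)$. Their product is at most $1/16$, so one of them is at most $1/4$.

For every value of $X$, there is therefore a subset for which all $K$ samples are unfavorable with probability at least $(3/4)^K$. By (8) and (9),

$$G_K\ge\frac\kappa6\Big(\frac34\Big)^K\mathbb E\jmath^+-7\log(5K+1).$$

In terms of a single copy, $\mathbb E\jmath^+\ge nI(X_1;X_2\mid Y)$. This mutual information is positive by Corollary 1.

**Upper bound.** For any index $k^*$,

$$-\log\frac1K\sum_k2^{-e^{(k)}}\le e^{(k^*)}+\log K.\tag{12}$$

Use the model of Lemma 3 with $U_{\{i\}}=X_i^n$. If $k^*$ depends only on the data and the lengths, the bound of that lemma applies to the selected sample.

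Let $L_j$ be $0$ or $\lceil nH(X_j\mid X_{3-j})+C\sqrt{n\log n}\rceil$, each with probability $1/2$. For $A=\{1\}$, select a sample with $L_1=0$ and $L_2>0$. As in Appendix B.3, its expected excess is $O(\sqrt{n\log n})$. No such sample exists with probability $(3/4)^K$, and in that case any sample has expected excess $O(n)$. The other subset is symmetric. ∎

### B.8 Proof of Theorem 3

**Upper bound.** Put $B=\lceil N\rceil$ and use Lemma 3 with $U_{\{i\}}=X_i$. Let $L_j$ be $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,3B\}$. Take $A=\{1\}$ and write $\imath=\imath(X_2\mid X_1)$. Since $X_2$ has at most $2^B$ values, $\Pr(\imath>2B)\le2^{-B}$.

Suppose that $\imath\le2B$. For an integer $s$ with $0\le s\le B$, a sample satisfies $L_1=0$ and $\imath<L_2\le\imath+s$ with probability $s/(12B)$. No sample does so with probability at most $\exp(-Ks/(12B))$.

Select a sample that qualifies for the smallest $s$, if there is one. By Lemma 3, its conditional expected excess is at most $s+O(\log N)$. The expected contribution of $s$ is at most

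$$\sum_{s\ge0}\exp\big(-Ks/(12B)\big)\le1+12B/K.$$

The remaining cases have probability at most $\exp(-K/12)+2^{-B}\le12/K+1/B$. In them, any sample has conditional expected excess at most $7B+O(\log N)$. The other subset is symmetric, and (12) completes the bound.

**Lower bound.** Let $m=N/4$, and let $X_1$ be uniform on $\{0,1\}^m$. Independently, let $T$ be uniform on $\{0,\dots,m-1\}$, and let $E$ be the $m$-bit expansion of a uniform integer in $[2^T,2^{T+1})$. Put $X_2=X_1\oplus E$ and write every bit twice.

Then $\imath(X_j\mid X_{3-j})=T+\log m$. This variable is independent of $X_j$, and hence of $\ell_j^{(1)},\dots,\ell_j^{(K)}$. At most $K(2s+1)$ integers lie within distance $s$ of $K$ given real numbers. Each expectation in (10) is therefore at least

$$\int_0^\infty\Big(1-\frac{K(2s+1)}m\Big)^+ds\ \ge\ \frac m{4K}-\frac12.\qquad∎$$

### B.9 Proof of Proposition 1

Write $R=(Z_A,W_j)$ and $\delta_j=\sum_gH(V_j\mid X_{j,g})$. For each group,

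$$H(X_{j,g}\mid R)\ge H(V_j\mid R)+H(X_{j,g}\mid V_j,R)-H(V_j\mid X_{j,g}).$$

Because the decoder factorizes,

$$\mathbb Ed_j\ge\sum_gH(X_{j,g}\mid R)\ge rH(V_j\mid R)+H(X_j\mid V,R)-\delta_j.$$

Since $W_j$ is computed from $X_j$ alone,

$$H(X_j\mid V,R)\ge H(X_j\mid V)-I(Z_A;X_j\mid V)-I(W_j;X_j\mid V_j).$$

Conditional independence gives $\sum_jI(Z_A;X_j\mid V)\le I(Z_A;X\mid V)$. The subtracted informations cancel against the second terms in

$$I(Z_A;X)=I(Z_A;V)+I(Z_A;X\mid V),\qquad I(W_j;X_j)=I(W_j;V_j)+I(W_j;X_j\mid V_j).$$

Finally, $H(X)\le H(V)+\sum_jH(X_j\mid V)$. Together, these facts give (4) with $V$ in place of $X$ and $G_1+\delta$ in place of $G_1$.

In the bracket for modality $i+1$, keep only the conditional entropy with $A=\{i\}$, whose weight is $r/M\ge1$. The chain $W_{i+1}-V_{i+1}-Z_i$ is Markov, so the argument for (5) bounds this bracket below by $H(V_{i+1}\mid Z_i)$. Summing over $i$ and using $I(Z_i;V)=I(Z_i;V_i)$ proves the claim. ∎
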